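# The Self-Adjusting MOEA/D With Weighted Sums Finds All Extreme Points of Spanning Tree and Matroid Problems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-adjusting MOEA/D of Doerr, Krejca, and Weeks inserts a subproblem at each weight where two neighboring solutions tie. For weighted sums, this is the classic dichotomic search, except that each subproblem receives a single mutation instead of being solved. We ask whether dichotomic search remains efficient when run on such unfinished solutions, of which exponentially many can lie in convex position.

We prove that it does. On bi-objective minimum weight base problems with $n$ elements, rank $k$, integer costs of size at most $c_{\max}$, and $K$ extreme points, the algorithm finds all extreme points in an expected number of $O(Kn^2\sqrt{k}\log^4(nc_{\max}))$ function evaluations. For any fixed number of objectives and arbitrary real costs, a direct extension needs a number of evaluations polynomial in $n$ alone. For three or more objectives, the previous polynomial guarantee for an evolutionary algorithm required weights computed from the instance in advance. In contrast, we show that every static decomposition is, in the worst case, no faster than exhaustive search.

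## 1 Introduction

The Pareto front of a combinatorial multi-objective problem can be exponentially large. A standard goal is therefore to compute its *extreme points*, the objective values that are the unique optimum of some weighted sum of the objectives. For $d$ non-negative objectives to be minimized, they approximate the front within a factor of $d$ [DNNS23].

In the theory of multi-objective evolutionary algorithms (MOEAs), this goal has mostly been studied for minimum spanning trees and minimum weight bases of matroids. Let $n$ be the number of edges or elements and $c_{\max}$ the largest cost. For two objectives, the known bounds for the GSEMO and the NSGA-II are pseudo-polynomial [Neu07, CDH+23]; see [TSN26] for recent results with few distinct costs.

We know of two polynomial guarantees. Neumann and Witt [NW22] designed the bi-objective Convex GSEMO, which keeps only points on the convex hull and caps the population size. With a cap of order $n^2$, their bound is $O(n^6\log(nc_{\max}))$ in the worst case. Do, Neumann, Neumann, and Sutton [DNNS23] treat any fixed number of objectives with the weighted-sum MOEA/D [ZL07]. They need a suitable set of weights as input, which they obtain from an exact algorithm that itself computes the extreme points. Other recent analyses of the weighted-sum MOEA/D use static weights on benchmark functions, see [TZD26].

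Doerr, Krejca, and Weeks [DKW26] introduced the *self-adjusting MOEA/D* (sMOEA/D), which needs no weights as input. Whenever two neighboring subproblems hold different objective values, it adds the weight at which these values tie. They analyze it with Chebyshev subproblems on distorted LOTZ functions, and they remark that other subproblem types can be used.

For weighted sums, their rule is the dichotomic search of Aneja and Nair [AN79], whose counterpart for more objectives is the dual Benson algorithm [ELS12, BM15]. The analyses of these methods assume that each weighted sum is solved exactly, or with an approximation guarantee [HRT23], before new weights are derived from the answer. Dichotomic weights have also been used empirically with local search [DLS11]. The sMOEA/D derives new weights after *one mutation* per subproblem. This leads to our question:

*Is dichotomic search still efficient if it does not wait for its subproblems to be solved?*

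The obstacle is the number of subproblems. In [DKW26], it is bounded via the size of a largest set of incomparable objective values. No such argument is available here. For example, let $n=3m$, let $f_1$ be the binary value of the first $m$ bits, and let $f_2$ be that of the other $2m$ bits. Minimizing $(f_1,f_2)$ gives a single extreme point. Yet each of the $2^m$ objective values $(j,(2^m-1-j)^2)$, $0\le j<2^m$, is the unique best among them for some weight. Since the number of subproblems can almost double in an iteration, one has to show that the random process avoids such states.

**Our contribution:** We answer the question positively.

- For two objectives, the sMOEA/D finds the $K$ extreme points of a matroid of rank $k$ in $O(Kn^2\sqrt k\log^4(nc_{\max}))$ expected evaluations (Theorem 2 and Corollary 4). In the worst case, this is $O(n^3k^{5/6}\log^4(nc_{\max}))$.
- For every fixed number of objectives and arbitrary real costs, the expected number of evaluations is polynomial in $n$ (Theorem 3 and Corollary 4). To our knowledge, this is the first polynomial guarantee for three or more objectives for an MOEA that is given no information on the costs. It extends from matroids to all feasible sets on which the $(1+1)$ EA minimizes every linear function in polynomial time.
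- Adjusting the weights is necessary. For every feasible set and every finite static decomposition, there are costs for which the classic MOEA/D needs at least half as many expected evaluations as there are feasible solutions (Theorem 13).

Our main tool is a bound that holds for any way of choosing weights: over the entire run, only polynomially many mutations are applied to individuals that are best so far, but not optimal, for some weight (Lemma 8). We prove it with a volume potential.

## 2 Setting and Terminology

Let $n\ge2$, and let $X\subseteq\{0,1\}^n$ with $|X|\ge2$ be the set of *feasible* individuals. We minimize $f(x)=Cx$ over $X$, where $C\in\mathbb R^{d\times n}$. The number $d\ge2$ of objectives is a constant, on which big-O notation may depend. We put $b=\lfloor d/2\rfloor$. If $C$ is integral, then $c_{\max}\ge1$ bounds the absolute values of its entries.

**Weights and extreme points.** Let $\Lambda=\{w\in\mathbb R^d_{\ge0}\mid\sum_iw_i=1\}$. For $w\in\Lambda$, we define the weighted sum and the *gap* of $x\in X$ as
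$$g_w(x)=w\cdot f(x),\qquad G_w(x)=g_w(x)-\min_{y\in X}g_w(y).$$
A value $v\in f(X)$ is an *extreme point* if it is the unique minimizer of $u\mapsto w\cdot u$ over $f(X)$ for some $w\in\Lambda$. Let $\mathcal E$ be the set of extreme points and $K=|\mathcal E|$.

For a finite non-empty set $S\subseteq\mathbb R^d$, let $h_S(w)=\min_{u\in S}w\cdot u$. The *cell* of $u\in S$ is the polytope $\{w\in\Lambda\mid w\cdot u=h_S(w)\}$. The set $V(S)$ of *tie weights* consists of the vertices of all cells. By the cell of an extreme point $v$, we mean its cell for $S=f(X)$. This cell has non-empty interior in $\Lambda$, and $v$ is the unique minimizer throughout this interior.

We write $u\le_wv$ if $(w\cdot u,u_1,\dots,u_d)$ is lexicographically at most $(w\cdot v,v_1,\dots,v_d)$. Let $\tilde w\in\Lambda$ be proportional to $w+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. For sufficiently small $\varepsilon>0$, we have
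$$u\le_wv\iff\tilde w\cdot u\le\tilde w\cdot v\qquad\text{for all }u,v\in f(X).\tag{1}$$
In particular, the $\le_w$-minimum of $f(X)$ is an extreme point, and so $h_{\mathcal E}=h_{f(X)}$.

**Mutation.** Two feasible individuals are *neighbors* if they span an edge of the polytope $\operatorname{conv}X$. Our bounds use two parameters, neither of which the algorithm knows.

- The value $p>0$ is a lower bound on $\Pr[\mathrm{mut}(x)=y]$ for all neighbors $x,y$.
- The value $r\le n$ is the ratio of the largest to the smallest Hamming distance between distinct feasible individuals.

*Standard bit mutation* flips each bit independently with probability $1/n$. If $X$ is the set of bases of a matroid of rank $k$, then neighbors differ by a single exchange [GGMS87]. Hence $r\le k$, and for standard bit mutation we can take $p=1/(en^2)$.

**Scales.** A function $a\colon X\to\mathbb R_{\ge0}$ *has at most $\ell$ scales* if its positive values lie in at most $\ell$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$. The following lemma is a form of an observation of Goemans, see [Rad98]. We include a short proof.

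**Lemma 1.** *For each $c\in\mathbb R^n$, the positive numbers $c\cdot z$ with $z\in\{-1,0,1\}^n$ lie in $O(n\log n)$ intervals $[2^j,2^{j+1})$.*

*Proof.* Pick one number from every second occupied interval, say $q$ numbers in total. Each is more than twice the next smaller one, so their $2^q$ subset sums are distinct. Each such sum equals $c\cdot z$ for some $z\in\{-q,\dots,q\}^n$. Thus $2^q\le(2q+1)^n$, which gives $q=O(n\log n)$. ∎

## 3 The Self-Adjusting MOEA/D With Weighted Sums

Algorithm 1 maintains a set $W$ of weights, an individual $x_w$ for each $w\in W$, and an archive $P$. The archive stores one individual for each non-dominated feasible objective value seen so far.

> **Algorithm 1:** The sMOEA/D with weighted sums, started with some $x\in X$.
>
> *Initialization:* Let $W$ consist of the $d$ unit vectors, let $x_w=x$ for all $w\in W$, and let $P=\{x\}$.
>
> *In each iteration:*
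>
> 1. Let $S=\{f(x_w)\mid w\in W\}$.
> 2. For each $u\in S$, among the weights $w$ with $f(x_w)=u$, keep only the lexicographically first and last.
> 3. Add each $w\in V(S)\setminus W$ to $W$, and let $x_w$ be the $\le_w$-best member of $P$.
> 4. For each $w\in W$ in turn, create and evaluate $y=\mathrm{mut}(x_w)$. If $y$ is feasible, update $P$, and set $x_{w'}\gets y$ for all $w'\in W$ with $f(y)\le_{w'}f(x_{w'})$.

We call one mutation a *step*. Infeasible offspring are counted and discarded. For spanning trees, the usual penalty approach provides a feasible starting point in $O(n\log n)$ expected evaluations [Neu07].

An evaluated individual is *best so far for $w$* if it minimizes $g_w$ among all feasible individuals evaluated so far. By induction, $f(x_w)$ is always the $\le_w$-minimum of all evaluated feasible values. In particular, $x_w$ is best so far for $w$. Subproblem $w$ is *solved* if $f(x_w)$ is the $\le_w$-minimum of $f(X)$. A solved subproblem holds an extreme point and never changes its objective value.

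**Two objectives.** For $d=2$, we identify $(\omega,1-\omega)$ with $\omega\in[0,1]$. For all $u,u'\in S$, the function $w\mapsto w\cdot(u-u')$ is affine. Hence the weights holding the same value are consecutive in $W$. Moreover, between two consecutive weights, $h_S$ is attained by one of their two values.

Line 2 thus deletes the weights whose two neighbors hold the same value. Line 3 adds, for each two consecutive weights with different values, the unique weight at which these values tie, and this weight lies in the closed interval between them. These are the rules of [DKW26]. Apart from the subproblem type, our only change in the main loop is the lexicographic tie-breaking, which is taken from [BM15]. It is not needed for Theorem 2, as we explain after the proof.

**Runtime.** We let the algorithm run forever. Its *runtime* is the number of evaluations until, at the end of an iteration, $\mathcal E\subseteq f(P)$ holds for the first time.

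## 4 Mathematical Runtime Analysis

Our main results are the following two theorems.

**Theorem 2.** *For two objectives and integer costs, the expected runtime of Algorithm 1 is*
$$O\!\left(\frac{K\sqrt r\,\log^4(nc_{\max})}{p}\right).$$

For the second theorem, let $L=n\log n$. If the costs are integers, we may take $L=\log(nc_{\max})$ instead. Define
$$B=\frac{K^{b}\,L^d\,r^{(d-1)/2}}{p}.$$

**Theorem 3.** *For every fixed $d$ and all real costs, the expected runtime of Algorithm 1 is $O(KB+B^{b})$.*

**Corollary 4.** *Consider Algorithm 1 with standard bit mutation.*

*(a) Let $X$ be the set of bases of a matroid of rank $k$. For $d=2$ and integer costs, the expected runtime is $O(Kn^2\sqrt k\log^4(nc_{\max}))$, which is $O(n^3k^{5/6}\log^4(nc_{\max}))$. For every fixed $d$ and all real costs, it is polynomial in $n$.*

*(b) Consider a family of feasible sets on which the $(1+1)$ EA minimizes every linear function, from every feasible starting point, in expected time polynomial in $n$. Then for every fixed $d$ and all real costs, the expected runtime of Algorithm 1 is polynomial in $n$.*

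For comparison, if the static bi-objective MOEA/D is given one suitable weight per extreme point, then [DNNS23, Theorem 3] yields the bound $O(Kn^2\log(nc_{\max}))$. Our guarantee without this knowledge is larger by a factor of $\sqrt k\log^3(nc_{\max})$.

We start with two facts about polytopes. We then bound the work spent on unsolved subproblems, and finally the number of iterations.

The first fact is a higher-moment version of the exchange arguments of [NW07, RS10]. For $x\in X$ and $w\in\Lambda$ with $G_w(x)>0$, the *gain* of $y\in X$ is
$$\gamma(y)=\max\Big\{0,\frac{g_w(x)-g_w(y)}{G_w(x)}\Big\}\in[0,1].$$
Infeasible individuals have gain $0$.

**Lemma 5.** *If $G_w(x)>0$ and $q>1$, then $\mathrm E[\gamma(\mathrm{mut}(x))^q]\ge p\,r^{1-q}$.*

*Proof.* Let $x^*$ minimize $g_w$ over $X$. A polytope lies in the cone spanned by the edges at any of its vertices. Hence $x^*-x=\sum_y\alpha_y(y-x)$ with $\alpha_y\ge0$, where $y$ ranges over the neighbors of $x$.

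In coordinate $j$, all non-zero differences $y_j-x_j$ equal $1-2x_j$. Thus $\sum_{y\colon y_j\ne x_j}\alpha_y=|x^*_j-x_j|$. This shows that $\alpha_y\le1$ for all $y$. Summing over $j$ gives $\sum_y\alpha_y\|y-x\|_1=\|x^*-x\|_1$, and so $\sum_y\alpha_y\le r$. By the linearity of $g_w$ and Hölder's inequality,
$$1\le\sum_y\alpha_y\gamma(y)\le r^{1-1/q}\Big(\sum_y\alpha_y\gamma(y)^q\Big)^{1/q}.$$
Therefore $\sum_y\gamma(y)^q\ge r^{1-q}$. Each neighbor is generated with probability at least $p$. ∎

The second fact follows from the upper bound theorem [McM70], by which a $d$-dimensional polytope with $m$ facets has $O(m^b)$ vertices.

**Lemma 6.** *(a) For each finite non-empty $S\subseteq\mathbb R^d$, we have $|V(S)|=O(|S|^b)$.*

*(b) The set $\Lambda$ is covered by $O(K^b)$ possibly degenerate simplices, each spanned by $d$ vertices of the cell of one extreme point.*

*(c) If $\rho$ is a vertex of the cell of an extreme point, then $G_\rho$ has $O(L)$ scales.*

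*Proof.* (a) Let $z_0<\min_wh_S(w)$. The $d$-dimensional polytope
$$\Pi(S)=\{(w,z)\mid w\in\Lambda,\ z_0\le z\le w\cdot u\text{ for all }u\in S\}$$
has at most $|S|+d+1$ facets. Each cell is the bijective projection of one of its faces, so each tie weight is the projection of one of its vertices.

(b) Shift the $K$ upper constraints of $\Pi(\mathcal E)$ by small generic amounts. The resulting polytope is simple and has $O(K^b)$ vertices. It thus has $O(K^b)$ chains of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_i=i$, namely $d!$ per vertex.

Choose one vertex in each face, and assign to each chain the convex hull of its chosen vertices. The simplices of the chains ending in a given facet cover this facet. This follows by induction on the dimension, since each point of a face of positive dimension lies on a segment from the chosen vertex to the boundary of that face. The projections of the simplices in the upper facets cover $\Lambda$.

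Now let the shifts tend to zero along a sequence on which all combinatorial choices are the same. Each vertex is defined by $d$ independent tight constraints and so converges to a vertex of $\Pi(\mathcal E)$. The limit simplices still cover $\Lambda$ and have the required form.

(c) If $x^*$ minimizes $g_\rho$, then $G_\rho(x)=(C^{\top}\rho)\cdot(x-x^*)$. Lemma 1 gives $O(n\log n)$ scales.

Now let $C$ be integral. The vertex $\rho$ is the unique solution of $d$ linear equations with integer coefficients of absolute value at most $nc_{\max}$. By Cramer's rule, its entries have a common denominator of at most $d!\,(nc_{\max})^d$. Since $G_\rho\le nc_{\max}$, there are $O(\log(nc_{\max}))$ scales. ∎

### 4.1 The Work Spent on Unsolved Subproblems

The next two lemmas hold for every algorithm that, in each step, selects a previously evaluated feasible individual by an arbitrary rule and mutates it.

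A *frame with $\ell$ scales*, where $\ell\ge1$, consists of weights $\rho_1,\dots,\rho_d\in\Lambda$ and functions $a_i=g_{\rho_i}-\beta_i$ with constants $\beta_i\in\mathbb R$. We require that each $a_i$ is non-negative on $X$ and has at most $\ell$ scales. A step with parent $x$ is *charged* to the frame if there is a convex combination $w=\sum_i\mu_i\rho_i$ such that
$$x\text{ is best so far for }w,\qquad G_w(x)>0,\qquad\sum_i\mu_ia_i(x)\le9\,G_w(x).\tag{2}$$

The proof of the next lemma combines a geometric grid, as in [PY00], with the device of rounding a convex set by a ball, which goes back to work on polytope approximation [Dud74].

**Lemma 7.** *There is a constant $c$, depending only on $d$, such that the following holds for each frame with $\ell$ scales and each $s\ge0$. The probability that more than $c\,(\ell^d+s)\,r^{(d-1)/2}/p$ steps are ever charged to the frame is at most $e^{-s}$.*

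*Proof.* **The potential.** For $x\in X$, write $a_i(x)=\tau_i(x)\,\hat a_i(x)$, where $\hat a_i(x)\in[1,2)$ and $\tau_i(x)$ is zero or an integer power of two. If $a_i(x)=0$, we take $\hat a_i(x)=1$. We call the vector $\tau(x)$ the *type* of $x$. There are at most $(\ell+1)^d$ types.

For a type $\tau$, let $Y_\tau$ be the set of the points $\hat a(x)$ of all feasible individuals $x$ of type $\tau$ evaluated so far. With $\mathbb B$ denoting the Euclidean unit ball, let
$$\Phi=\sum_\tau\operatorname{vol}\big(\operatorname{conv}Y_\tau+\mathbb B\big),$$
where empty sets contribute $0$. This potential never decreases. Each set in the sum lies in $[0,3]^d$, so $\Phi\le3^d(\ell+1)^d$.

**The effect of a charged step.** Consider a charged step with parent $x$, and fix $w$ and $\mu$ as in (2) before the mutation. Suppose that the offspring $y$ has gain $\gamma>0$. We claim that $\Phi$ increases by $\Omega(\gamma^{(d+1)/2})$.

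Let $\tau=\tau(y)$. If $Y_\tau$ was empty, then $\Phi$ increases by $\operatorname{vol}\mathbb B$, and the claim holds. Otherwise, let $A=\sum_i\mu_ia_i$, which differs from $g_w$ by a constant, and let $\nu=(\mu_1\tau_1,\dots,\mu_d\tau_d)$. On individuals of type $\tau$, we have $A=\nu\cdot\hat a$. Let $x'$ be any earlier individual of type $\tau$. By (2),
$$\nu\cdot\big(\hat a(x')-\hat a(y)\big)=A(x')-A(y)\ge A(x)-A(y)=\gamma\,G_w(x)>0.$$
In particular, $\nu\ne0$. Furthermore,
$$9\,G_w(x)\ge A(x)\ge A(y)\ge\|\nu\|_1\ge\|\nu\|_2.$$

Hence, in the direction of $\nu$, all of $\operatorname{conv}Y_\tau$ lies at least $\eta=\gamma/9$ beyond $\hat a(y)$. Thus the ball $\hat a(y)+\mathbb B$ has a cap of height $\eta$ whose interior is disjoint from $\operatorname{conv}Y_\tau+\mathbb B$. This cap contains a cone of height $\eta$ over a $(d-1)$-dimensional ball of radius $\sqrt{2\eta-\eta^2}\ge\sqrt\eta$. Its volume is therefore $\Omega(\eta^{(d+1)/2})$, which proves the claim.

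**The tail bound.** Let $Z_j\in[0,1]$ be the gain of the $j$-th charged step, raised to the power $(d+1)/2$. If there is no such step, let $Z_j=1$. By the claim, there is a deterministic bound $M=O(\ell^d)$ on the sum of the $Z_j$ over all charged steps.

By Lemma 5, the expectation of $Z_j$, given the past, is at least $\delta=p\,r^{-(d-1)/2}$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we obtain $\mathrm E[\exp(-\sum_{j\le m}Z_j)]\le e^{-\delta m/2}$. By Markov's inequality, the probability of at least $m$ charged steps is at most $e^{M-\delta m/2}$. Choosing $m=\lceil2(M+s)/\delta\rceil$ concludes the proof. ∎

We call a step *open* if there is a $w\in\Lambda$ for which its parent is best so far and has positive gap. Let $N$ be the total number of open steps.

**Lemma 8.** *For every constant $j\ge1$, we have $\mathrm E[N^j]=O(B^j)$.*

*Proof.* For each simplex $\operatorname{conv}\{\rho_1,\dots,\rho_d\}$ of Lemma 6(b), the functions $a_i=G_{\rho_i}$ form a frame with $O(L)$ scales, by Lemma 6(c). One extreme point is optimal on the whole simplex. Hence $\sum_i\mu_ia_i=G_w$ for each convex combination $w=\sum_i\mu_i\rho_i$. Thus every open step is charged to one of these $O(K^b)$ frames.

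By Lemma 7, the number $N'$ of steps charged to any one of them satisfies $\mathrm E[(N')^j]^{1/j}=O(L^dr^{(d-1)/2}/p)$. Minkowski's inequality gives the claim. ∎

As a side result, the population cap of [NW22] is not needed for a polynomial bound. Consider the algorithm that keeps one individual for each value that is the unique best so far for some weight, and that selects parents uniformly at random. Each member whose value is not in $\mathcal E$ yields an open step. While an extreme point is missing, at least one member yields an open step. Each step is then open with probability at least $1/(K+1)$, and the expected runtime is $O(KB)$.

We return to Algorithm 1. At the end of iteration $t$, let $S_t=\{f(x_w)\mid w\in W\}$, and let $U_t$ be the number of unsolved subproblems. The index $t=0$ refers to the initialization. Let $U=\sum_{t\ge0}U_t$.

**Lemma 9.** *We have $U\le N+d$. For every $I$, the first $I$ iterations use $O(K^bI+U^b)$ evaluations.*

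*Proof.* A subproblem $w$ that is unsolved at the end of iteration $t\ge1$ was unsolved at its turn in that iteration. By (1), the parent was then best so far for $\tilde w$ and had positive gap for $\tilde w$. So this step was open. Together with $U_0\le d$, this shows that $U\le N+d$.

Solved subproblems hold extreme points, so $|S_t|\le K+U_t$. By Lemma 6(a), iteration $t+1$ has at most $2|S_t|+|V(S_t)|=O(K^b+U_t^b)$ steps. Finally, $\sum_tU_t^b\le U^b$. ∎

### 4.2 The Number of Iterations for Two Objectives

In this subsection, let $d=2$, let the costs be integers, and let $L=\log(nc_{\max})$ and $Q=2nc_{\max}$. Every weight that enters $W$ is a fraction with denominator at most $Q$. Thus distinct such weights differ by at least $Q^{-2}$, and each positive gap at such a weight lies in $[1/Q,Q]$.

We show that the extreme points are found in parallel. Fix $v=f(x^v)\in\mathcal E$, and let $D(\omega)=G_\omega(x^v)$. This function is convex and vanishes exactly on the cell of $v$. We say that subproblem $\omega$ *lags* (for $v$) if
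$$G_\omega(x_\omega)>D(\omega)/4.$$
Let $N_v$ be the number of steps performed by subproblems that lag at their turn. Lemma 10 shows that there are few such steps. Lemma 11 shows that when no subproblem lags, the weights approach the cell of $v$ quickly.

**Lemma 10.** *We have $\mathrm E[\max_{v\in\mathcal E}N_v]=O(L^3\sqrt r/p)$.*

*Proof.* We construct $O(L)$ frames with $O(L)$ scales each, such that every step counted by $N_v$ is charged to one of them. Consider such a step, with weight $\omega$ and parent $x$. The first two conditions of (2) hold.

If $D(\omega)=0$, we use the frame formed by the two endpoints of the cell of $v$, as in the proof of Lemma 8.

Otherwise, there is a power of two $\Gamma\in[1/(2Q),Q]$ with $\Gamma\le D(\omega)\le2\Gamma$. For each of these $O(L)$ values of $\Gamma$, the set $\{\Gamma\le D\le2\Gamma\}$ consists of at most two closed intervals. For such an interval $[\rho_1,\rho_2]$, define
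$$a_i(y)=g_{\rho_i}(y)-g_{\rho_i}(x^v)+3\Gamma=G_{\rho_i}(y)-D(\rho_i)+3\Gamma.$$
These functions take values in $[1/(2Q),4Q]$, so they form a frame with $O(L)$ scales. For $\omega=\mu_1\rho_1+\mu_2\rho_2$ in this interval, we have
$$\sum_i\mu_ia_i(x)=G_\omega(x)-D(\omega)+3\Gamma\le G_\omega(x)+2D(\omega)\le9\,G_\omega(x).$$
Hence the step is charged to this frame.

Over all $v\in\mathcal E$, there are $O(KL)$ frames. The extreme points have distinct integer first coordinates, so $K\le Q+1$ and $\log(KL)=O(L)$. By Lemma 7 and a union bound, the largest number of steps charged to any one of these frames has expectation $O(L^2\sqrt r/p)$. Each $N_v$ is at most $O(L)$ times this number. ∎

We call an iteration *calm* if at its end, $v\notin f(P)$ and no subproblem lags. The next proof adapts the analysis of the discrete Newton method [Rad98] to inexact solutions.

**Lemma 11.** *At most $O(L)$ consecutive iterations are calm.*

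*Proof.* Fix an irrational $\lambda$ in the interior of the cell of $v$. It never belongs to $W$. Let $\omega^-<\lambda<\omega^+$ be the weights of $W$ next to it. For $x\in X$, the function
$$\varphi_x(\omega)=g_\omega(x^v)-g_\omega(x)=D(\omega)-G_\omega(x)$$
is affine and at most $D$. If $f(x)\ne v$, then $\varphi_x(\lambda)<0$.

**One calm iteration.** At the end of a calm iteration, each $\omega\in W$ satisfies $f(x_\omega)\ne v$ and
$$\varphi_{x_\omega}(\omega)\ge\tfrac34D(\omega)\ge0.\tag{3}$$
So $\varphi_{x_\omega}$ is strictly increasing if $\omega>\lambda$, and strictly decreasing if $\omega<\lambda$. No objective value is therefore held on both sides of $\lambda$. Hence the next iteration deletes neither $\omega^-$ nor $\omega^+$, and it adds the weight $\omega'$ at which their values tie.

Let $\varphi^-$ and $\varphi^+$ be the functions of the individuals of $\omega^-$ and $\omega^+$. We have $\varphi^+(\omega^-)<0\le\varphi^-(\omega^-)$ and $\varphi^-(\omega^+)<0\le\varphi^+(\omega^+)$. Thus $\omega'$ lies strictly between $\omega^-$ and $\omega^+$, and it takes over the role of one of them. Moreover, $\varphi^+$ is negative to the left of $\lambda$, and $\varphi^-$ is negative to the right of $\lambda$. Therefore
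$$\varphi^+(\omega')=\varphi^-(\omega')<0.\tag{4}$$

**Consecutive calm iterations.** Each calm iteration thus causes a move of $\omega^-$ or of $\omega^+$ toward $\lambda$. By symmetry, it suffices to bound the number $m$ of moves of $\omega^+$ caused by a sequence of consecutive calm iterations. Assume that $m\ge2$.

Let $\omega_1>\dots>\omega_{m+1}$ be the successive values of $\omega^+$, and let $\Delta_j=\omega_j-\omega_{j+1}$. For $j\le m$, let $\varphi_j$ be the function $\varphi^+$ at the time of the move from $\omega_j$ to $\omega_{j+1}$. By (4), the slope of $\varphi_j$ is at least $\varphi_j(\omega_j)/\Delta_j$. For $2\le j\le m$, it follows from (3) and from $1+z\ge2\sqrt z$ that
$$D(\omega_{j-1})\ge\varphi_j(\omega_{j-1})\ge\varphi_j(\omega_j)\Big(1+\frac{\Delta_{j-1}}{\Delta_j}\Big)\ge\frac32\,D(\omega_j)\sqrt{\frac{\Delta_{j-1}}{\Delta_j}}.$$
So $R_j=D(\omega_j)/\sqrt{\Delta_j}$ satisfies $R_j\le\frac23R_{j-1}$. Also, $R_1\le Q^2$.

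Finally, $D(\omega_{m-1})>0$. Otherwise, $\omega_m$ would lie in the interior of the cell of $v$, where a subproblem lags until $v$ is found, and the $m$-th move could not follow a calm iteration. Hence $R_{m-1}\ge1/Q$. This gives $(3/2)^{m-2}\le Q^3$, that is, $m=O(L)$. ∎

### 4.3 The Number of Iterations in General

For arbitrary $d$ and real costs, we use a coarser argument. It has to allow for the fact that an extreme point can be held by a subproblem and later be held by none.

**Lemma 12.** *After at most $K+2U$ iterations, we have $\mathcal E\subseteq f(P)$.*

*Proof.* Let $\mathcal E_t=\mathcal E\cap S_t$. Suppose that $\mathcal E_{t-1}\ne\mathcal E$ for all $t\in\{1,\dots,I\}$. It suffices to show that $I\le K+2U$.

Each $v\in\mathcal E_{t-1}\setminus\mathcal E_t$ is held by a weight that survives line 2 of iteration $t$ and then changes its value. This subproblem was unsolved at the end of iteration $t-1$. Hence $|\mathcal E_{t-1}\setminus\mathcal E_t|\le U_{t-1}$, and so
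$$\sum_{t=1}^I|\mathcal E_t\setminus\mathcal E_{t-1}|\le K+U.\tag{5}$$

Now let $t\le I$. Since $S_{t-1}$ misses an extreme point, there is a weight at which $h_{S_{t-1}}$ exceeds $h_{f(X)}$. This weight lies in the cell, with respect to $S_{t-1}$, of some $u\in S_{t-1}$. The function $w\mapsto w\cdot u-h_{f(X)}(w)$ is convex, so it is positive at a vertex $w'$ of this cell.

After line 3 of iteration $t$, we have $w'\in W$. At the end of the iteration, $w'$ is either unsolved or holds an extreme point $v$ with $w'\cdot v<h_{S_{t-1}}(w')$. Thus $U_t+|\mathcal E_t\setminus\mathcal E_{t-1}|\ge1$. Summing over $t$ and using (5) gives $I\le K+2U$. ∎

### 4.4 Combining the Bounds

*Proof of Theorem 2.* Fix $v\in\mathcal E$. Consider an iteration that is not calm and at whose end $v\notin f(P)$. Some subproblem lags at its end. Since gaps do not increase, this subproblem also lagged at its turn. There are thus at most $N_v$ such iterations.

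By Lemma 11, the point $v$ enters the archive within $O(L(N_v+1))$ iterations. Being Pareto-optimal, it stays there. By Lemma 10, the number $I$ of iterations until $\mathcal E\subseteq f(P)$ has expectation $O(L^4\sqrt r/p)$. By Lemma 9, the runtime is $O(KI+N+1)$. By Lemma 8, we have $\mathrm E[N]=O(KL^2\sqrt r/p)$. ∎

This proof also applies when ties in $g_w$ are broken arbitrarily, in particular in favor of the offspring as in [DKW26]. Lemmas 8, 10, and 11 do not use the tie-breaking. In Lemma 9, call a subproblem solved if its gap is zero. A solved subproblem then holds an extreme point unless its weight is one of the $K+1$ cell endpoints. Hence $|S_t|\le2K+1+U_t$, which suffices.

*Proof of Theorem 3.* By Lemmas 9 and 12, the runtime is $O(K^b(K+N)+N^b)$. By Lemma 8, its expectation is $O(K^b(K+B)+B^b)$. We have $K\le K^b=O(B)$. So the expectation is $O(KB)$ for $b=1$ and $O(B^b)$ for $b\ge2$. ∎

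*Proof of Corollary 4.* (a) We have $r\le k$ and $p=1/(en^2)$. Moreover, $K=O(nk^{1/3})$ for $d=2$ [Dey98], and $K=O(n^{2(d-1)})$ in general [DNNS23, Corollary 1]. Apply Theorems 2 and 3.

(b) Let $x$ and $y$ be neighbors. Some linear function is minimized over $X$ exactly by $x$ and $y$. After a small perturbation, $y$ is the unique best and $x$ the unique second best individual. Started in $x$, the $(1+1)$ EA then needs $1/\Pr[\mathrm{mut}(x)=y]\ge n^{\|x-y\|_1}$ expected steps. Hence all neighbors have Hamming distance at most some constant $\kappa$, and we can take $p=1/(en^\kappa)$.

We bound $K$ as in [OR04]. Whether $x$ minimizes $g_w$ depends only on the signs of $w\cdot C(y-x)$ for its neighbors $y$. Over all $x$, these are $O(n^\kappa)$ linear forms in $w$. They cut $\Lambda$ into $O(n^{\kappa(d-1)})$ full-dimensional regions, and the set of optima is constant inside each region. Thus $K=O(n^{\kappa(d-1)})$, and Theorem 3 gives the claim. ∎

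## 5 A Lower Bound for All Static Decompositions

Let $d=2$, and let $W\subseteq[0,1]$ be a finite set that contains $0$ and $1$. We call a randomized algorithm *$W$-static* if it learns about $f$ only through the signs of the expressions
$$\omega\big(f_1(x)-f_1(x')\big)+(1-\omega)\big(f_2(y)-f_2(y')\big),\tag{6}$$
where $\omega\in W$ and where $x,x',y,y'$ are feasible individuals that it has evaluated.

Such tests can compare single objectives and weighted sums. They can also compare Chebyshev values whose reference point consists of the best objective values seen so far. The definition thus covers the GSEMO. It also covers the classic MOEA/D with weights from $W$, for both subproblem types, any neighborhood size, and any variation operators that do not read the costs.

**Theorem 13.** *For every $X\subseteq\{0,1\}^n$ and every $W$-static algorithm, there are integer costs with $\log c_{\max}=O(n+\log|W|)$ and $K\le2n+2$ for which the algorithm needs at least $(|X|+1)/2$ expected evaluations to find all extreme points.*

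*Proof.* We hide an arbitrary $z\in X$ as an extreme point. For a positive integer $\theta$ to be chosen, let
$$f_1(x)=\sum_{j=1}^n2^{j-1}x_j,\qquad s_z(x)=\sum_{j=1}^n(1-2z_j)x_j,\qquad f_2(x)=s_z(x)-\theta f_1(x).$$
We have $\theta f_1(x)+f_2(x)=s_z(x)=\|x-z\|_1-\|z\|_1$. Hence $f(z)$ is an extreme point, and it is attained only by $z$. Moreover, $f(X)$ lies on $n+1$ parallel lines, so $K\le2n+2$.

Let $\alpha=f_1(x)-f_1(x')$, $\beta=f_1(y)-f_1(y')$, and $\sigma=s_z(y)-s_z(y')$. Then (6) equals
$$\omega\alpha-(1-\omega)\theta\beta+(1-\omega)\sigma.$$
Here $|\alpha|,|\beta|<2^n$ and $|\sigma|\le n$, and only $\sigma$ depends on $z$. The last term vanishes if $\omega=1$. It also vanishes if $\beta=0$, because $f_1$ is injective. In all other cases, the sign of (6) is independent of $z$ provided that
$$\Big|\frac{\omega\alpha}{1-\omega}-\theta\beta\Big|>n.$$

For each of the fewer than $4^{n+1}|W|$ triples $(\omega,\alpha,\beta)$ with $\omega\ne1$ and $\beta\ne0$, at most one multiple $\theta$ of $2n+1$ violates this inequality. So some positive $\theta\le(2n+1)4^{n+1}|W|$ satisfies it for all triples.

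For this $\theta$, the distribution of the sequence of evaluated individuals does not depend on $z$. If $z$ is uniform in $X$, the expected position of its first occurrence in this sequence is at least $(|X|+1)/2$. Hence the same holds for some fixed $z$. ∎

For matroid bases, adding a constant to all costs makes them positive and changes no expression (6). On the complete graph with $m$ vertices, every static decomposition thus needs at least $m^{m-2}/2$ expected evaluations on some spanning tree instance. By Corollary 4, Algorithm 1 needs polynomially many on all of them.

## 6 Conclusion

We showed that dichotomic search does not have to wait for its subproblems to be solved. With weighted sums, the insertion and deletion rules of [DKW26] find all extreme points in polynomial expected time whenever the $(1+1)$ EA solves the single-objective problem in polynomial time. This holds for any fixed number of objectives, and no static decomposition has this property. Since Lemma 8 makes no assumption on how the weights are chosen, it can also be applied to other adaptation rules.

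Several questions remain. We do not know whether the factors $\sqrt r$ and $\log^4(nc_{\max})$ in Theorem 2 are needed, and we did not optimize the exponents in Theorem 3. Our proofs use that each offspring is offered to all subproblems at once, so small neighborhoods require new arguments. Finally, Theorem 13 does not cover the Chebyshev version of the sMOEA/D, whose weights depend on the objective values. Its worst-case time to find the extreme points is open.

## References

[AN79] Y. P. Aneja and K. P. K. Nair. Bicriteria transportation problem. *Management Science* 25, 1979.

[BM15] F. Bökler and P. Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. *ESA*, 2015.

[CDH+23] S. Cerf, B. Doerr, B. Hebras, Y. Kahane, and S. Wietheger. The first proven performance guarantees for the Non-Dominated Sorting Genetic Algorithm II (NSGA-II) on a combinatorial optimization problem. *IJCAI*, 2023.

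[Dey98] T. K. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry* 19, 1998.

[DKW26] B. Doerr, M. S. Krejca, and N. Weeks. A dynamic decomposition strategy for the MOEA/D with proven performance guarantees. arXiv:2610.35334, 2026.

[DLS11] J. Dubois-Lacoste, M. López-Ibáñez, and T. Stützle. Improving the anytime behavior of two-phase local search. *Annals of Mathematics and Artificial Intelligence* 61, 2011.

[DNNS23] A. V. Do, A. Neumann, F. Neumann, and A. M. Sutton. Rigorous runtime analysis of MOEA/D for solving multi-objective minimum weight base problems. *NeurIPS*, 2023. Numbering as in arXiv:2306.03409.

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

[ELS12] M. Ehrgott, A. Löhne, and L. Shao. A dual variant of Benson's "outer approximation algorithm" for multiple objective linear programming. *Journal of Global Optimization* 52, 2012.

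[GGMS87] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics* 63, 1987.

[HRT23] S. Helfrich, S. Ruzika, and C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.

[McM70] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

[Neu07] F. Neumann. Expected runtimes of a simple evolutionary algorithm for the multi-objective minimum spanning tree problem. *European Journal of Operational Research* 181, 2007.

[NW07] F. Neumann and I. Wegener. Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. *Theoretical Computer Science* 378, 2007.

[NW22] F. Neumann and C. Witt. Runtime analysis of single- and multi-objective evolutionary algorithms for chance constrained optimization problems with normally distributed random variables. Extended version, arXiv:2109.05799, 2022.

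[OR04] S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete & Computational Geometry* 32, 2004.

[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[Rad98] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

[RS10] J. Reichel and M. Skutella. Evolutionary algorithms and matroid optimization problems. *Algorithmica* 57, 2010.

[TSN26] N. Tavassoli Kejani, A. M. Sutton, and F. Neumann. Evolutionary algorithms and multi-objective minimum spanning trees with limited distinct weight values. arXiv:2606.17731, 2026.

[TZD26] J. Tu, W. Zheng, and B. Doerr. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169, 2026.

[ZL07] Q. Zhang and H. Li. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. *IEEE Transactions on Evolutionary Computation* 11, 2007.
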